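# Duality of Channel Encoding and Decoding: Minimal Dual Encoders of Binary Convolutional Codes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, You, Liew and Vucetic represented the BCJR decoder of a rate-1 binary convolutional code, without a priori information, by dual encoders whose registers hold soft values. We admit a priori information and determine the least number of real registers for exact forward decoding, among all recursive decoders that meet a mild continuity condition. Consider a rate-1 code with a priori information, or a rate-$1/r$ code with $r\ge2$. Suppose that it has memory $n$, that its generators have constant term 1 and no common factor, and that it is not an interleaving of smaller codes. Then the minimum is $n(n+1)/2$, $2^n-2$ or $2^n-1$, and the case can be read from the generators. Explicit forward and backward dual encoders of this size combine into the BCJR output. The first case is an infinite family, for which a frame of length $K$ with nonzero soft inputs on every decoded stream takes $O(nK+n^3)$ operations. A similar trichotomy holds at every rate for minimal encoders with an invertible state matrix. We also find the minimal dual encoder of a rate-1 code without a priori information. Under the original termination rule, we reduce its bidirectional decoding cost to $O(n)$ operations per symbol.

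## I. Introduction

Convolutional codes [1] are encoded by a short binary shift register, but optimal soft decoding is much more expensive. The maximum a posteriori (MAP) algorithm of Bahl, Cocke, Jelinek and Raviv (BCJR) [2] propagates $2^n$ metrics in each direction for a code of memory $n$.

Li, You, Liew and Vucetic [3] found that this decoder can itself take the form of an encoder. For a rate-1 code $a(x)/q(x)$, their *dual encoder* filters the logarithms of soft symbol estimates (SSEs). A bidirectional output is then formed from the contents of a forward and a backward dual encoder. The construction was extended to non-binary codes in [4].

Two limitations remain. First, when $a$ has degree $n$, the number of registers and of tail symbols is the least $N$ with $a(x)\mid 1+x^N$, and this can be $2^n-1$. Second, the information bits have no a priori input, although iterative decoding needs one. A rate-1 code with such an input is equivalent to a systematic rate-1/2 code. Li, Yue and Vucetic [5] recently gave dual encoders for rate 1/2, which keep $2^n-1$ soft values in each direction. These works do not give lower bounds on the number of registers.

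In this paper we find that number exactly. The main result, Theorem 2, covers rate-1 codes with a priori information and rate-$1/r$ codes, whenever the generators have constant term 1 and no common factor. For an infinite family, which we call planar, it replaces $2^n-1$ registers by $n(n+1)/2$. Outside this family, and apart from interleavings, no exact recursive decoder in the sense of Definition 1 can save more than one register. We identify when that one register can be saved. Theorem 1 settles the setting of [3], and Theorem 3 treats arbitrary rates under an invertibility assumption. Theorems 5 and 6 give bidirectional decoders with cost per symbol linear in $n$, for long frames of planar codes and for the setting of [3]. Throughout, arithmetic is exact, and the lower bounds concern memory rather than running time.

Several of our tools are known.

- Decoding in the Walsh–Hadamard domain goes back to [6] and, on trellises, to work such as [7].
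- The spin-system view of convolutional codes is described in [8].
- Our planar decoders use the spinor solution of the Ising model [9] and the Pfaffian identity for boundary correlations [10]. Such methods were used to decode surface codes in [11].
- The use of Lie algebras to study the size of a filter comes from [12].
- The link between Pauli Lie algebras and binary transvection groups, and the resulting gap between polynomial and exponential size, are developed in [13]–[15]. The classification we invoke is McLaughlin's [16].

Our contribution is to turn these tools into an exact register count and to decide which codes fall into each case.

Section II treats forward decoding, and Section III treats backward decoding and combining. Section IV gives the linear-complexity decoders. Section V lists examples and Section VI concludes. The proofs are in the Appendix.

## II. Minimal Representation of MAP Forward Decoding

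All generator polynomials are binary and have constant term 1. For a binary sequence $w$ with $w_k=0$ for $k\le0$, the *stream* of a polynomial $g$ is $(gw)_k=\sum_i g_iw_{k-i}$. The information stream is $b=qw$.

Let $G$ be the set of polynomials whose streams have soft inputs, and let $\xi_{g,k}\in(-1,1)$ be the input SSEs. The sequence $w$ has weight

$$\prod_k\prod_{g\in G}\bigl(1+\xi_{g,k}(-1)^{(gw)_k}\bigr).\tag{1}$$

The *forward output* at time $k$ is the mean of $(-1)^{b_k}$ under the normalized product of the factors up to time $k$.

The rate-1 code $a/q$ has codeword $c=aw$. It corresponds to $G=\{a\}$ without a priori information and to $G=\{a,q\}$ with it. A feed-forward rate-$1/r$ code has $q=1$, and $G$ consists of its generators, together with 1 if there is a priori information. Repeated streams are merged by adding their log-likelihood ratios (LLRs).

**Definition 1.** A *forward decoder with $R$ registers* has a memory consisting of a vector in $\mathbb R^R$ and a label from a finite set. Its new memory and its output are arbitrary functions of the time, the previous memory and the current inputs. We impose two requirements.

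1. The output equals the forward output whenever all soft inputs are nonzero.
2. For each $k$, there is a nonempty open set of input histories on which the label at time $k$ is constant and the vector is continuous.

The least possible $R$ is denoted by $R_{\min}$.

The second requirement excludes packing several real numbers into the digits of one.

### A. Rate-1 codes without a priori information

**Example 1:** For $a=1+x+x^2+x^3$ and $q=1$, the dual encoder of [3] has four registers. Its real transfer function is

$$\frac{1+x}{1-x^4}=\frac1{1-x+x^2-x^3}.$$

The outputs therefore satisfy $\hat b_k=\xi_k\hat b_{k-1}\hat b_{k-3}/\hat b_{k-2}$, and three registers suffice. Cancellation over the reals turns out to be the only possible saving.

**Theorem 1 - Minimal dual encoder without a priori information:** Let $G=\{a\}$, with $a$ and $q$ coprime. Read the coefficients $h_i\in\{0,1\}$ of the binary series $q/a$ as real numbers. Write $H(x)=\sum_ih_ix^i$ in lowest terms, and let $\rho$ be the larger of the degrees of its numerator and denominator. Then $R_{\min}=\rho$. If $a$ is primitive of degree $n\ge2$ and $\deg q\le n$, then $\rho=2^n-1$.

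*Proof:* Given in Appendix A.

### B. Rate-1 codes with a priori information and rate-$1/r$ codes

Assume now that

$$\gcd G=1,\qquad n=\max_{g\in G}\deg g\ge1,\qquad q\in G\cup\{1\}.\tag{2}$$

For a polynomial $v$ of degree less than $n$, let $F_k(v)$ be the forward SSE of $(vw)_k$. Thus $F_0(v)=1$ and $F_k(0)=1$. For $J\subseteq G$, put $g_J=\sum_{g\in J}g$ and $\xi_{J,k}=\prod_{g\in J}\xi_{g,k}$.

Expand the factors of (1) at time $k$ and sum over $w_k$. Only terms independent of $w_k$ survive, so

$$F_k(v)=\frac{U_k(v)}{U_k(0)},\qquad U_k(v)=\sum_{|J|\equiv v(0)\ (\mathrm{mod}\ 2)}\xi_{J,k}\,F_{k-1}\!\left(\frac{v+g_J}{x}\right).\tag{3}$$

The quantity $U_k(v)$ is also defined for $\deg v=n$, and the forward output is $U_k(q)/U_k(0)$. This dual encoder has $2^n-1$ registers. It is the Walsh–Hadamard form of the BCJR recursion, as in [5], [7]. We ask which of its registers are redundant.

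**Example 2:** Give the code of Example 1 a priori inputs, so that $G=\{1,\,1+x+x^2+x^3\}$. Whatever the inputs, its seven registers satisfy

$$F_k(1+x^2)=F_k(1)F_k(x^2)-F_k(1+x)F_k(x+x^2)+F_k(x)F_k(1+x+x^2).$$

This identity generalizes in two ways. Write $\pi_j=1+x+\cdots+x^{j-1}$.

- $G$ is *planar* if it equals $\{\pi_N,\pi_p\}$ or $\{\pi_N,\pi_p,\pi_{N-p}\}$, where $N=n+1$, $1\le p<N$ and $\gcd(p,N)=1$.
- $G$ is *quadric* if it has exactly one member of degree $n$, this member is divisible by $(1+x)^2$, and every other member has odd weight.

For planar $G$, put $\sigma_k=w_1+\cdots+w_k$, so that $(\pi_jw)_k=\sigma_k+\sigma_{k-j}$. Keep the last $N$ values of $\sigma$ on a ring of sites $0,\dots,N-1$, with $\sigma_k$ at site

$$i(k)=kp^{-1}\bmod N.$$

Then $\sigma_k$ overwrites $\sigma_{k-N}$, and the sites $i(k)-1$ and $i(k)+1$ hold $\sigma_{k-p}$ and $\sigma_{k-(N-p)}$. For a set $J$ of sites of even size, let $m_J$ be the forward SSE of the sum of their contents. These numbers are the $F_k(v)$, relabeled.

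One time step, with $i=i(k)$, consists of three operations.

1. Multiply $m_J$ by $\xi_{\pi_N,k}$ whenever $i\in J$.
2. With $E=\{i-1,i\}$ and $\xi=\xi_{\pi_p,k}$, update simultaneously
$$m_J\leftarrow\frac{m_J+\xi\,m_{J\triangle E}}{1+\xi\,m_E}.\tag{4}$$
3. If $|G|=3$, repeat (4) with $E=\{i,i+1\}$ and $\xi=\xi_{\pi_{N-p},k}$.

**Lemma 1.** (a) Let $G$ be quadric, and let $(1+x)\lambda$ be its member of degree $n$. Then

$$F_k(\lambda)=-\frac12\sum_{v\ne0,\lambda}(-1)^{v(1)}F_k(v)F_k(v+\lambda).\tag{5}$$

(b) Let $G$ be planar. After each of the operations above, $m_J$ is the Pfaffian of the skew-symmetric matrix with entries $m_{\{j,l\}}$ for $j<l$ in $J$.

*Proof:* Given in Appendix B.

A quadric code can therefore drop one register. A planar code needs only the $\binom N2=n(n+1)/2$ registers with $|J|=2$. Updating these involves Pfaffians of order at most four and takes $O(n^2)$ operations.

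Call $G$ *indecomposable* if there is no $d>1$ such that all its members are polynomials in $x^d$. Our main result says that for such codes there are no further savings.

**Theorem 2 - Minimal dual encoder with a priori information or rate $1/r$:** Assume (2). If $G$ is indecomposable, then

$$R_{\min}=\begin{cases}n(n+1)/2,&G\text{ planar},\\ 2^n-2,&G\text{ quadric and not planar},\\ 2^n-1,&\text{otherwise}.\end{cases}$$

The dual encoders above attain these values. If $G$ arises from an indecomposable $G_0$ by substituting $x^d$ for $x$, then $R_{\min}(G)=d\,R_{\min}(G_0)$.

*Proof:* Given in Appendix D.

**Corollary 1 - Rate-1 codes with a priori information:** Let $a$ and $q$ be coprime, with $\{a,q\}$ indecomposable and of memory $n\ge1$. If $a/q=(1+x^i)/(1+x^j)$ for coprime positive integers $i,j$, then $R_{\min}=n(n+1)/2$. Otherwise $R_{\min}\ge2^n-2$. If $\deg a=\deg q$, then $R_{\min}=2^n-1$.

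This is the case $G=\{a,q\}$ of Theorem 2. Its last sentence shows that the $2^n-1$ soft values kept in [5] for primitive $a$ are all necessary.

### C. Codes of arbitrary rate

Consider a systematic encoder with state $s_k\in\Sigma=\mathbb F_2^n$ and $s_0=0$. Its inputs $c_i$, $i\in I$, and its further outputs $c_j$, $j\in I'$, satisfy

$$s_k=As_{k-1}+\sum_{i\in I}c_{i,k}u_i,\qquad c_{j,k}=v_j\cdot s_k+\sum_{i\in I}D_{ji}c_{i,k}.\tag{6}$$

Assume that $A$ is invertible. Assume also that the encoder is minimal, meaning that the vectors $A^lu_i$ span $\Sigma$ and the functionals $v_jA^l$ span the dual space $\Sigma^*$.

The *response graph* has these distinct nonzero vectors and functionals as its vertices. It joins $u$ to $v$ when $v\cdot u=1$.

**Theorem 3 - Trichotomy at every rate:** Under these assumptions, let every stream have a soft input, and require the forward output of every stream. Then there is a decomposition $\Sigma=\bigoplus_i\Sigma_i$ whose components are independent under every forward metric, and

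$$R_{\min}=\sum_iR_i,\qquad R_i\in\{n_i(n_i+1)/2,\ 2^{n_i}-2,\ 2^{n_i}-1\},\qquad n_i=\dim\Sigma_i.$$

If the response graph is connected, there is only one summand. If it also has a vertex of degree at least three, then $R_{\min}\ge2^n-2$.

*Proof:* Given in Appendix C.

## III. Representation of Backward Decoding and Register Combining

Assume (2), and let a frame of length $K$ end with the usual $n$ tail bits, so that $w_{K-n+1}=\cdots=w_K=0$. Normalize the backward metric at time $k$ to a distribution on states, and let $B_k(v)$ be the SSE of $(vw)_k$ under it. The backward dual encoder starts from $B_K(v)=1$ and computes

$$B_{k-1}(v)\ \propto\sum_{J:\ \deg(xv+g_J)<n}\xi_{J,k}\,B_k(xv+g_J),\qquad B_{k-1}(0)=1.\tag{7}$$

**Theorem 4 - Combining the minimal dual encoders:** The identities of Lemma 1 also hold for $B_k$, so the backward recursion can be run with $R_{\min}$ registers. The bidirectional MAP output is

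$$\hat b_k=\frac{\sum_{\deg v<n}U_k(v+q)B_k(v)}{\sum_{\deg v<n}U_k(v)B_k(v)}.\tag{8}$$

Conversely, suppose that an exact bidirectional decoder sees past inputs only through a forward memory, updated as in Definition 1 and independently of $K$. Then that memory has at least $R_{\min}$ registers.

*Proof:* Given in Appendix E.

## IV. Bidirectional MAP Decoding with Linear Complexity

The sums in (8) have $2^n$ terms. We now avoid them in two settings.

### A. Planar codes

Let $L_{j,k}$ be the input LLR of the stream $\pi_j$, so that $\xi_{\pi_j,k}=\tanh(L_{j,k}/2)$.

We use a linear dual encoder with $2N$ vector registers $\overrightarrow{\mathbf v}_j\in\mathbb R^N$. Indices are extended by $\overrightarrow{\mathbf v}_{j+2N}=-\overrightarrow{\mathbf v}_j$. Initially, $\overrightarrow{\mathbf v}_{2i+1}$ and $\overrightarrow{\mathbf v}_{2i+2}$ both equal the $i$th unit vector, for $0\le i<N$.

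The *rotation* $[j;C,S]$ multiplies the pair of registers $j,j+1$ by $\left(\begin{smallmatrix}C&S\\S&C\end{smallmatrix}\right)$. At time $k$, with $i=i(k)$, apply in order

$$\begin{gathered}{}[2i;\ \coth L_{N,k},\ -1/\sinh L_{N,k}],\qquad[2i-1;\ \cosh L_{p,k},\ \sinh L_{p,k}],\\ [2i+1;\ \cosh L_{N-p,k},\ \sinh L_{N-p,k}].\end{gathered}\tag{9}$$

The last rotation is omitted if $|G|=2$. Let $\Phi_k$ be the $2N\times N$ matrix whose rows are the registers $0,\dots,2N-1$ at time $k$.

The backward registers $\overleftarrow{\mathbf v}_j(k)$ follow the same index convention and form the rows of a matrix $\Psi_k$. They start from

$$\Psi_K=\Phi_0(\Phi_K^{\mathsf T}\Phi_0)^{-1}.\tag{10}$$

The matrix $\Psi_{k-1}$ is obtained from $\Psi_k$ by the same rotations (9), in reverse order.

**Theorem 5 - Linear dual encoders of a planar code:** Let $G$ be planar, let the frame be terminated as in Section III, and suppose that every $L_{N,k}$ is nonzero. Then the inverse in (10) exists. With $i=i(k)$, the bidirectional MAP SSEs of the streams in $G$ at time $k$ are

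$$\begin{aligned}\pi_p:&\quad 2\,\overrightarrow{\mathbf v}_{2i}(k)\cdot\overleftarrow{\mathbf v}_{2i-1}(k),\\ \pi_{N-p}:&\quad 2\,\overrightarrow{\mathbf v}_{2i+2}(k)\cdot\overleftarrow{\mathbf v}_{2i+1}(k),\\ \pi_N:&\quad \coth L_{N,k}+\frac{2\,\overrightarrow{\mathbf v}_{2i}(k-1)\cdot\overleftarrow{\mathbf v}_{2i+1}(k-1)}{\sinh L_{N,k}}.\end{aligned}$$

The whole frame takes $O(nK+n^3)$ arithmetic operations.

*Proof:* Given in Appendix F.

### B. Rate-1 codes without a priori information

Let $G=\{a\}$ with $\deg q\le\deg a=n$ and $n\ge1$, and let $N$ be least with $a\mid1+x^N$. We use the termination of [3]. The frame length $K$ includes $N$ tail symbols, chosen so that the code symbols in each residue class modulo $N$ have even parity.

Put $f=q(1+x^N)/a$ and, with congruences taken modulo $N$,

$$\overrightarrow V_k=\prod_{\substack{1\le j\le k\\ j\equiv k}}\xi_j,\qquad\overleftarrow V_k=\prod_{\substack{k<j\le K\\ j\equiv k}}\xi_j,\qquad V_k=\frac{\overrightarrow V_k+\overleftarrow V_k}{1+\overrightarrow V_k\overleftarrow V_k}.$$

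For $k\le0$, set $\overrightarrow V_k=V_k=1$.

**Theorem 6 - Combining in $O(n)$ operations per symbol:** In this setting the bidirectional MAP output is

$$\hat b_k=W_k\prod_{\substack{1\le i<N\\ f_i=1}}V_{k-i},\qquad W_k=\begin{cases}V_k,&\deg q<n,\\[1mm] \dfrac{\xi_k+\overrightarrow V_{k-N}\overleftarrow V_k}{1+\overrightarrow V_k\overleftarrow V_k},&\deg q=n.\end{cases}\tag{11}$$

All $K$ outputs can be computed with $O(nK)$ arithmetic operations, logarithms and exponentials.

*Proof:* Given in Appendix G.

For $\deg q=n$, the combining rule in the arXiv version of [3] has $\xi_k$ in place of $W_k$. The change is necessary. For $a/q=(1+x^2)/(1+x+x^2)$ and $K=4$ we have $b_1=c_1=c_3$, so $\hat b_1$ is $(\xi_1+\xi_3)/(1+\xi_1\xi_3)$ and not $\xi_1$.

## V. Register Counts of Specific Codes

The table evaluates Theorems 1 and 2. Its first five rows are the codes simulated in [3].

| Code $a/q$ | $n$ | Order $N$ of $a$ | $R_{\min}$, no a priori input | $R_{\min}$, with a priori input | $2^n-1$ |
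|---|---|---|---|---|---|
| $[5]_8$ | 2 | 2 | 2 | 2 | 3 |
| $[5/7]_8$ | 2 | 2 | 2 | 3 | 3 |
| $[7]_8$ | 2 | 3 | 3 | 3 | 3 |
| $[17]_8$ | 3 | 4 | 3 | 6 | 7 |
| $[15]_8$, $[15/13]_8$ | 3 | 7 | 7 | 7 | 7 |
| $(1+x^4)/(1+x+x^3)$ | 4 | 4 | 4 | 14 | 15 |
| $1+x+\cdots+x^{20}$ | 20 | 21 | 21 | 210 | 1,048,575 |

For planar $G$, the input $w=1+x$ has weight two in every stream. Hence, under (2), an indecomposable code whose distinct streams have free distance greater than six needs at least $2^n-2$ registers.

## VI. Conclusions

Under (2), the dual encoder representation extends to a priori information and ordinary termination, and its minimal forward size is known exactly. Apart from interleavings, the planar codes are the only ones for which more than one register can be saved.

We have not studied finite precision, and the rotations (9) may need rescaling in practice. It also remains to find an explicit criterion for the three cases of Theorem 3, and to treat singular state matrices.

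## VII. Appendix

### A. Proof of Theorem 1

Under the forward weight, the symbols $c_1,\dots,c_k$ are independent and have SSEs $\xi_j$. Since $b_k=\sum_jh_{k-j}c_j$ modulo 2, the output is $\prod_j\xi_j^{h_{k-j}}$.

The logarithm of its magnitude is obtained by passing $\ln|\xi_j|$ through the real filter $H$, which has a realization with $\rho$ registers. Its sign is obtained by passing the input sign bits through the binary encoder $q/a$, whose state serves as the label. Thus $R_{\min}\le\rho$.

Conversely, the memory at time $k$ determines the future outputs. It therefore determines the numbers $\sum_{j\le k}h_{k+i-j}\ln|\xi_j|$ for all $i\ge1$. By Kronecker's theorem, the Hankel matrix $(h_{i+l})_{i\ge1,\,l\ge0}$ has rank $\rho$. So for large $k$ these linear forms in the $\ln|\xi_j|$ have rank $\rho$.

The open set of Definition 1 then contains a $\rho$-dimensional cube, in logarithmic coordinates, on which the register vector is continuous and injective. Invariance of domain gives $R\ge\rho$.

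For primitive $a$, the sequence $(h_i)_{i\ge1}$ is a maximal-length sequence of period $2^n-1$. Its periodic autocorrelation is $2^{n-1}$ at shift zero and $2^{n-2}$ at every other shift. No coefficient of its discrete Fourier transform vanishes, so $\rho=2^n-1$. ∎

### B. Proof of Lemma 1

*Notation.* Let $e_s$, $s\in\Sigma$, be the standard basis of $\mathbb C^\Sigma$, and let $\mathbf 1$ be the all-ones row vector. Define

$$X^ue_s=e_{s+u},\qquad Z^ve_s=(-1)^{v\cdot s}e_s,\qquad Pe_s=e_{As}.$$

Under (2), take $s_k=(w_k,\dots,w_{k-n+1})$. In Appendices B and D, the letter $a$ denotes a fixed member of $G$ of degree $n$. Then

$$s_k=As_{k-1}+(aw)_k\,u_0,\qquad u_0=(1,0,\dots,0),$$

where $A$ is an invertible companion matrix. Identify $\Sigma^*$ with $\mathbb F_2[x]/(a)$ through $v\cdot s_k=(vw)_k$ for $\deg v<n$. Then

$$vA^{-1}=xv\bmod a,\qquad\sum_{j\ge0}(v\cdot A^ju_0)\,x^j=v/a.\tag{12}$$

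Finally, put $t=(1-\xi_a)/(1+\xi_a)$.

*Part (a).* Up to a scalar, one step multiplies the forward metric by

$$\prod_{g\ne a}(I+\xi_gZ^g)\,(I+tX^{u_0})\,P.$$

Let $\mu=(1,\dots,1)$ and $\Theta=X^\mu Z^\lambda$. Since $A\mu=\mu$ and $x\lambda\equiv\lambda\pmod a$, we have $P^{\mathsf T}\Theta P=\Theta$.

Since $\lambda(0)=1$ and $g(1)=1$ for $g\neq a$, each $E\in\{X^{u_0},Z^g\}$ is a symmetric involution that anticommutes with $\Theta$. Therefore

$$(I+\theta E)^{\mathsf T}\Theta(I+\theta E)=(1-\theta^2)\Theta.$$

The equation $\alpha^{\mathsf T}\Theta\alpha=0$ holds for $\alpha=e_0$, so it holds for every forward metric. By Parseval's identity it reads $\sum_v(-1)^{v(1)}F_k(v)F_k(v+\lambda)=0$. As $\lambda(1)=0$, the terms $v=0$ and $v=\lambda$ both equal $F_k(\lambda)$. This gives (5).

*Part (b).* Give each ring configuration the metric of its state. Let $X_i$ and $Z_i$ be the flip and sign operators at site $i$. The resulting vector in $(\mathbb R^2)^{\otimes N}$ is fixed by $\Pi=\prod_iX_i$. It starts as $\Omega=e_{0\cdots0}+e_{1\cdots1}$. Up to scalars, the three operations multiply it by

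$$I+tX_i,\qquad I+\xi Z_{i-1}Z_i,\qquad I+\xi Z_iZ_{i+1}.$$

For $0\le i<N$, introduce the Jordan–Wigner operators

$$\gamma_{2i}=X_0\cdots X_{i-1}Z_i,\qquad\gamma_{2i+1}=\gamma_{2i}X_i,$$

and put $\gamma_{j+2N}=-\gamma_j$. The operators $\gamma_0,\dots,\gamma_{2N-1}$ anticommute pairwise, and $\gamma_j^2=(-1)^jI$. Direct multiplication gives

$$\gamma_{2i}\gamma_{2i+1}=X_i,\qquad\gamma_{2i+1}\gamma_{2i+2}=Z_iZ_{i+1}.$$

For $i=N-1$, the second identity has an extra factor $\Pi$, which acts trivially on our vectors. Each operation is thus a gate $I+\theta\gamma_j\gamma_{j+1}$.

Let $\mathcal L$ be the span of the $\gamma_j$. For $\theta^2\ne1$, conjugation by the gate preserves $\mathcal L$. It acts on coefficient vectors by the rotation

$$\Bigl[j;\ \frac{1+\theta^2}{1-\theta^2},\ (-1)^{j+1}\frac{2\theta}{1-\theta^2}\Bigr].\tag{13}$$

The $N$ operators $\gamma_{2i+1}+\gamma_{2i+2}$ annihilate $\Omega$. So any vector $\alpha$ obtained from $\Omega$ by invertible gates is annihilated by an $N$-dimensional subspace $\mathcal F\subset\mathcal L$.

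Let $\beta$ be a row vector with $\beta\alpha\ne0$ and $\beta\mathcal B=0$, for some $N$-dimensional $\mathcal B\subset\mathcal L$. The anticommutator $\{\ell,\ell'\}=\ell\ell'+\ell'\ell$ is a nondegenerate scalar form on $\mathcal L$. If $\ell\in\mathcal F\cap\mathcal B$, then $\beta\{\ell,\ell'\}\alpha=0$ for all $\ell'$, so $\ell=0$. Hence $\mathcal L=\mathcal F\oplus\mathcal B$.

Let $\Lambda$ be the projection onto $\mathcal F$ along $\mathcal B$, and write $\langle E\rangle=\beta E\alpha/\beta\alpha$. In $\langle\ell_1\cdots\ell_{2l}\rangle$ we may replace $\ell_1$ by $\Lambda\ell_1$ and anticommute it to the right, where it annihilates $\alpha$. This yields

$$\langle\ell\ell'\rangle=\{\Lambda\ell,\ell'\},\qquad\langle\ell_1\cdots\ell_{2l}\rangle=\sum_{j=2}^{2l}(-1)^j\langle\ell_1\ell_j\rangle\Bigl\langle\prod_{i\ne1,j}\ell_i\Bigr\rangle.\tag{14}$$

The second formula is the row expansion of a Pfaffian.

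Take $\beta=\mathbf 1$, which satisfies $\mathbf 1(\gamma_{2i}+\gamma_{2i+1})=0$ for all $i$. For $i_1>i_2>\cdots$, we have $\mathbf 1\gamma_{2i_1}\gamma_{2i_2}\cdots=\mathbf 1Z_{i_1}Z_{i_2}\cdots$. So (14) proves (b) with the sites in decreasing order. The sign of a pairing in a Pfaffian is the parity of its number of crossings, so increasing order gives the same value. The case $t=1$ follows by continuity. ∎

### C. Proof of Theorem 3

We use two standard facts on complex linear algebraic groups [17]. A Zariski-closed submonoid is a subgroup, and an orbit is smooth and open in its closure. We also use the following classification.

> **McLaughlin's theorem [16].** An irreducible proper subgroup of $SL_l(\mathbb F_2)$ generated by transvections has $l\ge4$. It is a symplectic group, an orthogonal group, or a symmetric group of degree $l+1$ or $l+2$.

*1) The group of the decoder.* Put $t_i=(1-\xi_i)/(1+\xi_i)$ for $i\in I$. Up to a scalar, the forward metric obeys $\alpha_k=T_k\alpha_{k-1}$ with $\alpha_0=e_0$. Here $T=LP$ and

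$$L=\sum_{c\in\mathbb F_2^I}\ \prod_{i\in I}t_i^{c_i}\prod_{j\in I'}\bigl(I+(-1)^{(Dc)_j}\xi_jZ^{v_j}\bigr)\,X^{\sum_ic_iu_i}.\tag{15}$$

We allow complex values of the $t_i$ and $\xi_j$. The values coming from actual inputs are Zariski dense among them. When all these parameters vanish, $T=P$.

Let $N$ be the order of $A$. Let $\Gamma_l$ be the Zariski closure, in $GL(\mathbb C^\Sigma)$, of the nonzero multiples of invertible products of $lN$ matrices $T$. These sets are irreducible and increasing, and $\Gamma_l\Gamma_{l'}\subseteq\Gamma_{l+l'}$. They therefore stabilize at a connected algebraic group $\Gamma$, which contains every invertible $P^jLP^{-j}$.

Since $Pe_0=e_0$, every point $[\alpha_k]$ lies in the closure of the projective orbit $\Gamma[e_0]$. When $k$ is a large multiple of $N$, these points are Zariski dense in it.

Keep only one nonzero parameter in (15). We find that $\Gamma$ contains $I+\theta X^u$ and $I+\theta Z^v$, for $\theta^2\ne1$ and all vertices $u,v$ of the response graph. Dividing by $\theta$ and letting $\theta\to\infty$ shows that it contains $X^u$ and $Z^v$. By minimality, it contains all the Pauli operators $X^uZ^v$, $(u,v)\in\Sigma\oplus\Sigma^*$.

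These operators form a basis of the matrix algebra, and they have distinct characters under conjugation by one another. So the Lie algebra $\mathfrak g$ of $\Gamma$ is spanned by the Pauli operators it contains. Put

$$\Delta=\{(u,v)\ne0:X^uZ^v\in\mathfrak g\},\qquad\mathcal U=\{u\ne0:(u,v)\in\Delta\text{ for some }v\}.$$

The set $\Delta$ contains the vertices of the response graph, written as $(u,0)$ and $(0,v)$.

*2) The memory determines the metric.* Suppose that two histories of length $k$ give the same memory. Let $\alpha,\alpha'$ be their metrics, normalized to sum to one. Their later outputs agree for all nonzero inputs, and by continuity for all inputs.

At a later time $l$, let a stream have input $\xi$ and output $\hat c$. For the unnormalized weights,

$$\partial_\xi\ln(\mathbf 1\alpha_l)=\frac{\hat c-\xi}{1-\xi^2}.$$

Also, $\mathbf 1\alpha_l/\mathbf 1\alpha_{l-1}=2^{|I|}$ when the current inputs vanish. So this ratio is the same function of the later inputs for both histories.

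It follows that $\mathbf 1M\alpha=\mathbf 1M\alpha'$ for every product $M$ of transfer matrices, and hence for every $M\in\Gamma$. Taking $M=Z^v$ for all $v$ gives $\alpha=\alpha'$.

*3) The formula $R_{\min}=|\mathcal U|$.* Let $\mathcal Y$ be the part of the orbit closure in the affine chart $\alpha(0)=1$. Every actual metric lies in this chart, because the all-zero path has positive weight.

The variety $\mathcal Y$ is irreducible and smooth at $e_0$. Its tangent space there is $\mathfrak ge_0$ modulo $e_0$, which is spanned by the $e_u$ with $u\in\mathcal U$. Thus $\dim\mathcal Y=|\mathcal U|$.

Let $k$ be a large multiple of $N$. The rational map from histories to $\mathcal Y$ has dense image, so its Jacobian has rank $|\mathcal U|$ outside a proper algebraic set. The open set of Definition 1 therefore contains a cube of dimension $|\mathcal U|$ on which this map is injective. By step 2, the register vector is injective on the cube. Invariance of domain gives $R\ge|\mathcal U|$.

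For the converse, choose a basis $z_1,\dots,z_n$ of $\Sigma^*$ among the vertices. For $\tau\ne0$, the group $\Gamma$ contains

$$\prod_i\tfrac12\bigl((1+\tau)I+(1-\tau)Z^{z_i}\bigr).$$

This operator fixes $e_0$ and multiplies every other $e_s$ by a positive power of $\tau$. Hence the coordinate ring of $\mathcal Y$ is positively graded, and its homogeneous maximal ideal $\mathfrak m$ is that of $e_0$.

The homogeneous coordinates $\alpha(u)$, $u\in\mathcal U$, span $\mathfrak m/\mathfrak m^2$. By induction on the degree, they generate the ring. So the real numbers $\alpha_k(u)/\alpha_k(0)$, $u\in\mathcal U$, determine the normalized metric and can serve as registers.

*4) Decomposition.* Give $\Sigma\oplus\Sigma^*$ the symplectic form

$$\omega\bigl((u,v),(u',v')\bigr)=v\cdot u'+v'\cdot u.$$

Join $\delta,\delta'\in\Delta$ when $\omega(\delta,\delta')=1$. In that case the two operators anticommute, and their commutator shows that $\delta+\delta'\in\Delta$.

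The spans of the connected components $\Delta_i$ are mutually orthogonal and together span the whole space. They are therefore nondegenerate and form a direct sum. Each is spanned by the vertices of the response graph that it contains. So it has the form $\Sigma_i\oplus\Sigma_i'$, where $\Sigma_i\subseteq\Sigma$ and $\Sigma_i'\subseteq\Sigma^*$ are dual to each other.

We obtain $\Sigma=\bigoplus_i\Sigma_i$, and each operator from $\Delta$ acts on one factor of $\bigotimes_i\mathbb C^{\Sigma_i}$. As $\Gamma$ is connected, its elements are tensor products. Hence all forward metrics are product vectors. Moreover, $|\mathcal U|=\sum_iR_i$ with $R_i=|\mathcal U\cap\Sigma_i|$.

*5) Counting in one component.* Let $\mathcal W$ be the group acting on $\Sigma_i\oplus\Sigma_i'$ that is generated by the transvections

$$\tau_\delta(y)=y+\omega(y,\delta)\delta,\qquad\delta\in\Delta_i.$$

It preserves $\Delta_i$. A nonzero invariant subspace contains some $\delta=\tau_\delta(y)+y$, and then all of $\Delta_i$ by connectivity. So $\mathcal W$ is irreducible.

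If $\omega(\delta,\delta')=1$, then $\tau_{\delta'}\tau_\delta(\delta')=\delta$. Every nonzero vector of $\Sigma_i\oplus\Sigma_i'$ pairs nontrivially with some member of $\Delta_i$. Hence $\Delta_i$ indexes all the transvections of $\mathcal W$, and these form one conjugacy class. Their fixed hyperplanes determine $\omega$, so any nondegenerate invariant symplectic form equals $\omega$.

We apply McLaughlin's theorem. Since $SL_2(2)=Sp_2(2)$, $S_5=O_4^-(2)$ and $S_6=Sp_4(2)$, three cases remain.

**(i)** $\Delta_i$ consists of all nonzero vectors. Then $R_i=2^{n_i}-1$.

**(ii)** $\Delta_i=\{Q=1\}$, where $Q(u,v)=v\cdot u+\lambda\cdot u+v\cdot\mu$ for some $\lambda\in\Sigma_i'$ and $\mu\in\Sigma_i$. Here $\mu\ne0$, because $\Delta_i$ contains vectors $(0,v)$. The equation $Q(u,v)=1$ is solvable for $v$ unless $u=\mu$ and $\lambda\cdot\mu=0$. So $R_i=2^{n_i}-2$ if $\lambda\cdot\mu=0$, and $R_i=2^{n_i}-1$ otherwise.

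**(iii)** $n_i\ge3$, and $\mathcal W$ is symmetric of degree $2n_i+1$ or $2n_i+2$.

In case (iii), the transvections are the transpositions. Indeed, a product of two transvections has order at most 3. In degree at least 7, any other class of involutions has two members whose product has order 4 or 5. Thus two members of $\Delta_i$ are adjacent exactly when their transpositions share one point. In particular, no vertex has three pairwise nonadjacent neighbors.

Choose a basis of $\Sigma_i'$ among the vertices of the response graph. It corresponds to $n_i$ disjoint transpositions. The coordinates of $u$, for $(u,v)\in\Delta_i$, record which of these are adjacent to $(u,v)$. There are at most two. Every pair occurs, and every singleton occurs because the degree exceeds $2n_i$. So $R_i=n_i(n_i+1)/2$.

Finally, a connected response graph spans $\Sigma\oplus\Sigma^*$, so there is only one component. The response graph is bipartite, so a vertex of degree at least three excludes case (iii). ∎

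### D. Proof of Theorem 2

With the notation of Appendix B, the encoder has the form (6) with the single input $aw$. The stream $g\ne a$ has functional $\bar g=g\bmod a\neq0$, and its coefficient $D$ is 1 exactly when $\deg g=n$.

The vectors $A^ju_0$ span $\Sigma$. By (12) and $\gcd G=1$, the shifts of the $\bar g$ span $\Sigma^*$. So Appendix C applies, except that step 2 must now use the information stream alone.

*1) One output stream suffices.* Let the normalized metrics $\alpha,\alpha'$ give the same future information outputs. Apply further steps with product $M$. Then apply one step in which only $\xi_g$ is nonzero. By (3), the output for $\alpha$ is

$$\xi_g\,\frac{\mathbf 1Z^vM\alpha}{\mathbf 1M\alpha},\qquad v=\frac{q+g}{x}.$$

Cross-multiplying gives

$$(\mathbf 1Z^vM\alpha)(\mathbf 1M\alpha')=(\mathbf 1Z^vM\alpha')(\mathbf 1M\alpha).\tag{16}$$

By Zariski density, (16) holds for all $M\in P^j\Gamma$ and all $j$. Since $\mathbf 1P=\mathbf 1$, it also holds for $M\in\Gamma$ with $v$ replaced by any $vA^j$.

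Equation (16) says that the rational function $\mathbf 1M\alpha/\mathbf 1M\alpha'$ on $\Gamma$ is invariant under left multiplication by $Z^v$. The $v$ with this property form a subspace. This subspace contains the ideal of $\mathbb F_2[x]/(a)$ generated by the $q+g$, $g\in G$.

That ideal contains $q$, by taking $g=a$. It then contains every $g$, and so it contains 1. Hence (16) holds for all $v$, and $M=I$ gives $\alpha=\alpha'$. Thus again $R_{\min}=|\mathcal U|$.

*2) Connectivity.* Let $G$ be indecomposable. Put

$$\chi_j=(A^ju_0,0),\qquad\zeta_{g,j}=(0,\bar gA^{-j}).$$

These vectors lie in $\Delta$.

If $g\ne a$ has degree $n$, then $\chi_j+\zeta_{g,j}$ also lies in $\Delta$. To see this, note that $X=X^{u_0}$ and $Z=Z^{\bar g}$ commute, since $\bar g(0)=0$. With only $t$ and $\xi=\xi_g$ nonzero, (15) becomes

$$L=I+tX+\xi Z-t\xi XZ.$$

For small parameters, $\log L\in\mathfrak g$, and its coefficient of $t\xi$ is $-2XZ$. The same argument applies to $P^jLP^{-j}$.

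Consider the graph induced on all the vectors just listed. The shift $j\mapsto j+1$ is an automorphism. So the $j$ for which $\chi_j$ lies in the component of $\chi_0$ form a group $d\mathbb Z$, with $d\mid N$.

Each $\zeta_{g,0}$ lies in this component. If $\deg g<n$, it is adjacent to $\chi_0$. If $\deg g=n$, then $\chi_0+\zeta_{g,0}$ shares a neighbor of type $\zeta$ with $\chi_0$, and a neighbor of type $\chi$ with $\zeta_{g,0}$.

By (12), every $g/a$ is therefore a series in $x^d$. So all the polynomials $g(1+x^N)/a$, $g\in G$, are polynomials in $x^d$. The same is true of their greatest common divisor $(1+x^N)/a$, and hence of every $g$. It follows that $d=1$ and the graph is connected. Thus $\Delta$ has a single component.

*3) Case (ii) with $\lambda\cdot\mu=0$ forces $G$ to be quadric.* If another member $g$ had degree $n$, then $Q(\chi_0+\zeta_{g,0})=1+1+0=0$, a contradiction.

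The equations $Q(\chi_j)=1$ and (12) give $\lambda/a=1/(1+x)$, so $a=(1+x)\lambda$.

The equations $Q(\zeta_{g,j})=1$ show that a spanning set of functionals vanishes on $\mu+A\mu$. So $\mu$ is a nonzero fixed state, which means $\mu=(1,\dots,1)$. Hence $g(1)=1$ for all $g\ne a$. Finally, $\lambda(1)=\lambda\cdot\mu=0$, so $(1+x)^2\mid a$.

*4) Case (iii) forces $G$ to be planar.* Here $n\ge3$. If another member $g$ had degree $n$, then $\chi_0$, $\zeta_{g,0}$ and their sum would be three disjoint transpositions. A transposition joining a point of the first to a seventh point would pair with them to $1,0,0$. This contradicts the linearity of $\omega$.

The connected graph of step 2 is thus the bipartite response graph. Its degrees are at most two, so it is a path or a cycle.

The $\chi_j$ are distinct for distinct $j$ modulo $N$, and $N\ge n\ge3$. So the shift is an automorphism of order at least three. The graph is therefore a cycle of length $2N$, and the shift is a rotation that is transitive on its $\zeta$-vertices.

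Fix $g\ne a$. The neighbors of $\zeta_{g,0}$ are $\chi_0$ and some $\chi_p$ with $1\le p<N$. By (12),

$$g/a=(1+x^p)/(1+x^N).$$

Every $\zeta$-vertex joins some $\chi_j$ to $\chi_{j+p}$. Hence $\gcd(p,N)=1$, and any further member of $G$ satisfies the same formula with $N-p$ in place of $p$. Since $\gcd(1+x^p,1+x^N)=1+x$ and $\gcd G=1$, the set $G$ is planar.

*5) The three values.* If $G$ is neither planar nor quadric, steps 3 and 4 leave only $2^n-1$.

If $G$ is quadric and not planar, step 4 gives $R_{\min}\ge2^n-2$. Lemma 1(a) gives equality.

If $G$ is planar, Lemma 1(b) gives $R_{\min}\le n(n+1)/2$. For $n\ge3$ this is the least of the three possible values, so equality holds. For $n\le2$ a planar set is not quadric, so $R_{\min}=2^n-1=n(n+1)/2$.

Finally, substituting $x^d$ for $x$ splits (1) into $d$ copies with disjoint inputs, one for each residue class of time. Decoding them separately gives the upper bound. Conversely, the memory determines all $d$ metrics by step 1, and the Jacobian ranks in step 3 of Appendix C add. ∎

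### E. Proof of Theorem 4

The backward metric at time $k$ is proportional to $\sum_yB_k(y)(-1)^{(yw)_k}$. Multiply it by the factors of (1) at time $k$ and sum over $w_k$. The surviving terms have $y+g_J=xv$, which gives (7). Inserting the same expansion into the posterior mean of $(-1)^{(qw)_k}$ gives (8).

The backward metric is obtained from $e_0$ by the transposed transfer matrices. In the quadric case, these are products of $P^{-1}$ and the same symmetric factors as in Appendix B. In the planar case, they are the same gates in reverse order, applied to $\Omega$. Both parts of Lemma 1 therefore carry over. Interleaved codes are treated one copy at a time.

For the converse, fix a time $l$, take $K\ge l+n$, and let all inputs after time $l$ tend to zero. The bidirectional output at time $l$ tends to the forward output. So two histories with the same forward memory have the same future forward outputs. Together with the continuity requirement, this is all that the lower bound in Appendix D uses. ∎

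### F. Proof of Theorem 5

We use the notation of Appendix B, with $t=e^{-L_{N,k}}$. By (13), the rotations (9) describe conjugation by the gates of step $k$. Let $O_k$ be their product. The columns of $\Phi_k=O_k\Phi_{k-1}$ then span the space $\mathcal F_k$ that annihilates $\alpha_k$.

Let $\beta_k$ be the backward metric, written as a row vector. Then $\beta_k\alpha_k>0$. The final vector $\beta_K=\Omega^{\mathsf T}$ satisfies $\Omega^{\mathsf T}(\gamma_{2i+1}-\gamma_{2i+2})=0$, so we may take $\mathcal B_K=\ker\Phi_0^{\mathsf T}$.

The splitting $\mathcal L=\mathcal F_K\oplus\mathcal B_K$ shows that $\Phi_0^{\mathsf T}\Phi_K$ is invertible. It also shows that the projection is $\Lambda_K=\Phi_K\Psi_K^{\mathsf T}$.

Both subspaces are transported by $O_k$, so $\Lambda_{k-1}=O_k^{-1}\Lambda_kO_k$. Each rotation is symmetric, so $\Psi_{k-1}=O_k^{\mathsf T}\Psi_k$. Hence $\Lambda_k=\Phi_k\Psi_k^{\mathsf T}$ for all $k$. Equation (14) now gives, at any time and for any $j$,

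$$\langle\gamma_j\gamma_{2l}\rangle=2\,\overrightarrow{\mathbf v}_{2l}\cdot\overleftarrow{\mathbf v}_j.$$

The SSEs of $\pi_p$ and $\pi_{N-p}$ are $\langle\gamma_{2i-1}\gamma_{2i}\rangle$ and $\langle\gamma_{2i+1}\gamma_{2i+2}\rangle$ at time $k$. This proves the first two formulas.

Inserting the sign of the stream $\pi_N$ replaces the gate $I+tX_i$ by $I-tX_i$. Its SSE is therefore the following mean at time $k-1$:

$$\bigl\langle(I+tX_i)^{-1}(I-tX_i)\bigr\rangle=\coth L_{N,k}-\frac{\langle X_i\rangle}{\sinh L_{N,k}}.$$

Since $X_i=-\gamma_{2i+1}\gamma_{2i}$, the third formula follows.

All coefficients are rational functions of the input SSEs. Each rotation or inner product costs $O(N)$ operations, and (10) costs $O(N^3)$. ∎

### G. Proof of Theorem 6

Put $y_k=c_k+c_{k-N}+c_{k-2N}+\cdots$, so that $b_k=\sum_{i=0}^Nf_iy_{k-i}$. The termination imposes one parity check on each residue class. The classes are therefore independent under the posterior.

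Within a class, suppose that a subset of the symbols has input product $\eta$ and its complement has input product $\eta'$. Conditioned on even parity, the sum of the subset has SSE $(\eta+\eta')/(1+\eta\eta')$. In particular, $y_k$ has SSE $V_k$.

The part of $b_k$ that lies in the class of $k$ is $y_k$ if $\deg q<n$. It is $y_k+y_{k-N}=c_k$ if $\deg q=n$. In both cases its SSE is $W_k$. The remaining terms lie in distinct other classes, which gives (11).

All $V_k$ and $W_k$ are obtained in $O(K)$ operations from prefix and suffix products. Convolve the real taps $f_1,\dots,f_{N-1}$ with the indicator of $V_k=0$ to detect the products that vanish. Convolve the same taps with complex logarithms of the $V_k$, using 0 where $V_k=0$, and exponentiate to obtain the other products.

Fast Fourier transforms on blocks of length $O(N)$ evaluate both convolutions in $O(K\log(2N))$ operations, since $K\ge N$. As $N<2^n$, this is $O(nK)$. ∎
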